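\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pb}{\overline\Phi}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The Sharp Berry--Esseen Constant for Rademacher Sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(S=\sum_i a_i\eps_i\) be a Rademacher sum of variance one. We prove that
its distribution function differs from the standard Gaussian one by at most
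\((2\pi)^{-1/2}\sum_i|a_i|^3\). The constant is optimal. This establishes
Kolmogorov's conjectured value of the Berry--Esseen constant for Rademacher
sums with arbitrary weights. Hipp and Mattner had proved it for equal weights,
and Chistyakov in the limit of small weights. The proof rests on an analogue of
Lorden's renewal inequality on the discrete cube, which bounds the distribution
function in terms of the Laplace transform and loses nothing for equal weights.
The problem then reduces to two model cases, like those of Gao and Qian: a flat
sum of effective dimension \((\sum_i a_i^4)^{-1}\), and one sign added to a
Gaussian variable.
\end{abstract}

\section{Introduction}

Let \(\eps_1,\ldots,\eps_n\) be independent Rademacher signs, and put
\[
S=\sum_{i=1}^n a_i\eps_i,\qquad \sum_{i=1}^n a_i^2=1,\qquad
L=\sum_{i=1}^n|a_i|^3,\qquad q=\sum_{i=1}^n a_i^4 .
\]
Let \(G\) be standard Gaussian, with density \(\varphi\) and distribution
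function \(\Phi\). We write
\[
\Pb=1-\Phi,\qquad \Psi=2\Phi-1,\qquad c_0=\frac1{\sqrt{2\pi}}=0.3989\ldots
\]
The Berry--Esseen theorem gives an absolute constant \(C\) such that
\begin{equation}\label{eq:BE}
\Delta(S):=\sup_{t\in\R}|\PP(S\le t)-\Phi(t)|\le CL .
\end{equation}
For the flat vector \(a_i=n^{-1/2}\) with \(n\) even, the atom at the origin
gives
\begin{equation}\label{eq:lower}
\Delta(S)\ge\frac1{2^{n+1}}\binom n{n/2}=(c_0+o(1))L .
\end{equation}
Hence \(C\ge c_0\).

In 1953 Kolmogorov \cite{Kolmogorov} proposed \(c_0\) as the constant for
general independent summands. Esseen \cite{Esseen} showed that asymmetric
two-point laws require at least
\(C_E=(\sqrt{10}+3)/(6\sqrt{2\pi})=0.4097\ldots\), which left the question for
symmetric summands. There \(c_0\) is asymptotically correct. Bentkus
\cite{Bentkus} treated identically distributed summands, and the work of
Chistyakov \cite{Chistyakov} gives \(\Delta(S)\le c_0L+o(L)\) as \(L\to0\).

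A bound without a remainder is more delicate, because flat sums come within
\(O(L^3)\) of \(c_0L\). Hipp and Mattner \cite{HippMattner} proved
\eqref{eq:BE} with \(C=c_0\) for equal weights, and Schulz \cite{Schulz}
obtained \(C_E\) for all binomial laws. For unequal weights the only
remainder-free bounds we know come from the general theorem, for which
Shevtsova \cite{Shevtsova} gives \(C=0.5583\). By Esseen's example, no
improvement of the general theorem can reach \(c_0\).

Our use of \(q\) follows the work of Gao and Qian \cite{GaoQian}, which builds on
\cite{BMNO}. They measure the distance of \(S\) from Gaussianity by the
fourth-order mass \(q=(3-\E S^4)/2\). Their sharp bounds for moments and for the
Laplace transform
\[
M(s)=\E e^{sS}=\prod_{i=1}^n\cosh(a_is)
\]
reduce to two configurations: the flat vector, and one spike with a Gaussian
remainder. Their extremal principle needs a test function with convex fourth
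derivative, so it does not apply to the indicator of a half-line. We show that
\(\PP(S\ge t)\) is nevertheless controlled by \(L\) and \(M\), with no loss for
flat sums. The same two configurations then decide the problem.

\subsection{Main results}

\begin{theorem}[Sharp Berry--Esseen inequality]\label{thm:main}
For every \(n\ge1\) and every \(a\in\R^n\) with \(\sum_i a_i^2=1\),
\begin{equation}\label{eq:main}
\sup_{t\in\R}\left|\PP\Bigl(\sum_{i=1}^n a_i\eps_i\le t\Bigr)-\Phi(t)\right|
\le\frac1{\sqrt{2\pi}}\sum_{i=1}^n|a_i|^3 .
\end{equation}
The constant cannot be decreased.
\end{theorem}

The passage to the Laplace transform is the following comparison. Set
\begin{equation}\label{eq:k}
k(s)=\frac1{M(s)\cosh(Ls)} .
\end{equation}

\begin{theorem}[Laplace comparison]\label{thm:laplace}
If \(-\sum_i|a_i|<t\le\sum_i|a_i|\), then
\begin{equation}\label{eq:laplace}
\PP(S\ge t)\le
\frac{\int_{-\infty}^0e^{s(t-L)}k(s)\dd s}
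     {\int_{-\infty}^\infty e^{s(t-L)}k(s)\dd s}.
\end{equation}
Equality holds if the vector is flat and \(t\) is an atom of \(S\). Moreover,
\begin{align}
\PP(S\ge t)&\le\Pb\left(\frac{t-L}{\sqrt{1+L^2}}\right)
 &&\text{for all }t\ge L,\label{eq:tail}\\
\PP(S\ge t)-\Pb(t)&\le\Phi(L)-\tfrac12
 &&\text{for all }t>0.\label{eq:positive}
\end{align}
\end{theorem}

For flat sums, \eqref{eq:laplace} is the classical formula for a binomial tail
as an incomplete beta integral, which underlies sharp forms of Tusn\'ady's
inequality \cite{CarterPollard}. Thus \(L\) serves as a continuity correction
even when \(S\) lives on no lattice. Inequality \eqref{eq:positive} is an
equality at \(t=L\) for the flat vector in every odd dimension.

With \(\beta=\max_i|a_i|\), Cauchy--Schwarz and the monotonicity of
\(\ell_p\)-norms give
\begin{equation}\label{eq:qL}
L^2\le q\le\min\{L^{4/3},\beta L\},\qquad L\le\beta\le1 .
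\end{equation}
The main theorem therefore has the following consequences.

\begin{corollary}\label{cor:main}
Every Rademacher sum of variance one satisfies
\[
\Delta(S)\le\sqrt{\frac{3-\E S^4}{4\pi}}\le\frac{\max_i|a_i|}{\sqrt{2\pi}} .
\]
If \((X_1,\ldots,X_n)\) is almost surely nonzero, its law is invariant under
changes of sign of the coordinates, and \(V^2=\sum_iX_i^2\), then
\[
\Delta\Bigl(\frac{X_1+\cdots+X_n}V\Bigr)
\le\frac1{\sqrt{2\pi}}\,\E\frac{\sum_i|X_i|^3}{V^3}.
\]
All three bounds have optimal constants.
\end{corollary}

\subsection{Proof architecture}

Section~\ref{sec:undershoot} considers the edges of the cube along which \(S\)
crosses a level \(t\), weighted by their lengths. Their lower endpoints lie on
average at most \(2L\) below \(t\). This has the form of Lorden's inequality
for renewal processes \cite{Lorden}, although the proof is different.
Section~\ref{sec:tilt} combines it with the Margulis--Russo formula
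\cite{Margulis,Russo} and proves Theorem~\ref{thm:laplace}.

What then remains is an upper bound for \(\PP(|S|\le r)\).
Section~\ref{sec:fourth} develops the two comparisons needed for it. The first
replaces \(M\) by the transform of a flat sum, and is accurate enough when
\(q\le\frac32L^2\) or \(r\ge1\). The second treats a spike with a Gaussian
remainder. It allows a coefficient of size at least \(\frac32L\) to be removed
by an induction in the manner of Bergstr\"om \cite{Bergstrom}.
Section~\ref{sec:proof} assembles these cases. Two scalar estimates are proved
in Appendix~\ref{app:scalar}. Throughout, we discard zero coefficients and
assume \(a_i>0\).

\subsection{Statement of AI use}

The arguments and the text were produced by an AI system. No step relies on a
computer calculation.

\section{An undershoot inequality on the cube}\label{sec:undershoot}

\subsection{Leave-one-out identities}

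Sums in this section are not normalized. Let \(T=\sum_jb_j\eps_j\) with
\(b_j>0\), and let \(T_j=T-b_j\eps_j\). For a function \(F\) of a pair
\(x<x'\), define
\[
\mathcal E_T[F]=\frac12\sum_jb_j\,\E F(T_j-b_j,\,T_j+b_j).
\]
Here \(x\) and \(x'\) are the values of \(T\) at the ends of an edge of the
cube. Averaging over one sign at a time shows that, for every function \(g\),
\begin{align}
\mathcal E_T[g(x')-g(x)]&=\E[Tg(T)],\label{eq:id1}\\
\mathcal E_T\Bigl[\frac{x'-x}2\bigl(g(x)+g(x')\bigr)\Bigr]
&=\E T^2\cdot\E g(T).\label{eq:id2}
\end{align}
The first formula is the leave-one-out identity used in \cite{BMNO,GaoQian},
which is a case of the zero-bias identity \cite{GoldsteinReinert}.

Let \(\chi_z=\one\{x<z\le x'\}\) indicate that an edge crosses the level \(z\).
Set
\[
\lambda_T(z)=\mathcal E_T[\chi_z]=\E[T\one_{\{T\ge z\}}],\qquad
\Pi_T(z)=\mathcal E_T[(z-x)\chi_z],\qquad
\ell_T=\frac{\sum_jb_j^3}{\sum_jb_j^2}.
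\]

\begin{proposition}[Mean undershoot]\label{prop:undershoot}
For every Rademacher sum \(T\) and every \(z\in\R\),
\[
\Pi_T(z)\le2\ell_T\lambda_T(z).
\]
\end{proposition}

\subsection{Adding the largest coefficient}

\begin{proof}[Proof of Proposition~\ref{prop:undershoot}]
If all coefficients are equal, then \(z-x\le2\ell_T\) on every crossing edge,
and there is nothing to prove. We use induction on the number of coefficients.
Consider \(U=a\eps+T\), where \(a\) is the largest coefficient of \(U\) and not
all coefficients are equal. Fix a level \(t\), and put
\[
v=\E T^2,\qquad \ell=\ell_T,\qquad u=2(a-\ell)\in(0,2a).
\]
Let \(J=[t-a,t+a)\) and \(d(x)=x-t+a\), and define
\[
P=\PP(T\in J),\qquad D=\E[d(T)\one_J(T)],\qquad
\Lambda=\lambda_T(t-a)+\lambda_T(t+a).
\]
An edge in the new direction crosses \(t\) exactly when \(T\in J\), and its
undershoot is then \(2a-d(T)\). For the other directions, condition on \(\eps\)
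and apply the induction hypothesis at the levels \(t\pm a\). This gives
\begin{equation}\label{eq:recursion}
2\lambda_U(t)=aP+\Lambda,\qquad
\Pi_U(t)\le a^2P-\frac a2D+\ell\Lambda .
\end{equation}
We claim that
\begin{equation}\label{eq:window}
vP\le a\Lambda+\frac{a^2+v}uD .
\end{equation}
To see that this suffices, note that
\[
a-\ell_U=\frac{v(a-\ell)}{a^2+v},\qquad
\ell_U-\ell=\frac{a^2(a-\ell)}{a^2+v}.
\]
Multiplying \eqref{eq:window} by \(a(a-\ell)/(a^2+v)\) yields
\(a(a-\ell_U)P\le(\ell_U-\ell)\Lambda+aD/2\). By \eqref{eq:recursion}, it
follows that \(\Pi_U(t)\le\ell_U(aP+\Lambda)=2\ell_U\lambda_U(t)\).

To prove \eqref{eq:window}, introduce
\[
w(x)=\Bigl(1-\frac{d(x)}u\Bigr)\one_J(x),\qquad
H(x)=\int_0^{d(x)_+}\Bigl(1-\frac yu\Bigr)_+\dd y .
\]
The function \(H\) is nondecreasing. It equals \(0\) to the left of \(J\) and
\(u/2\) to the right of \(J\). Whenever \(x'=x+2b\) with \(0<b\le a\),
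\begin{equation}\label{eq:edge}
b\bigl(w(x)+w(x')\bigr)\le H(x')-H(x)+\frac12\sum_{z=t\pm a}(z-x)\chi_z .
\end{equation}
Indeed, \(H(x')-H(x)\) and both terms of the sum are nonnegative, so the
inequality is clear if neither endpoint is in \(J\). There are three other
cases.
\begin{itemize}
\item If both endpoints are in \(J\), the left side equals
\(\int_x^{x'}(1-d(y)/u)\dd y\), which is at most \(H(x')-H(x)\).
\item If only \(x'\) is in \(J\), let \(\delta=d(x')\in[0,2b)\). The left side
is \(b-b\delta/u\). On the right,
\(H(x')-H(x)\ge\delta-\delta^2/(2u)\ge\delta-b\delta/u\), and the level \(t-a\)
contributes \(b-\delta/2\).
\item If only \(x\) is in \(J\), let \(\delta=d(x)\in[0,2a)\). The left side is
\(b(1-\delta/u)\le b(1-\delta/(2a))\le a-\delta/2\). The last quantity is the
contribution of the level \(t+a\).
\end{itemize}

Apply \(\mathcal E_T\) to \eqref{eq:edge}. By \eqref{eq:id1}, \eqref{eq:id2},
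and a second use of the induction hypothesis,
\begin{equation}\label{eq:summed}
v\Bigl(P-\frac Du\Bigr)\le\E[TH(T)]+\ell\Lambda=\E[Tg(T)]+a\Lambda,
\end{equation}
where
\[
g=H-\frac u2\one_{[t-a,\infty)}-\frac u2\one_{[t+a,\infty)} .
\]
This function takes values in \([-u/2,0]\). It equals \(0\) to the left of
\(J\) and \(-u/2\) to the right of \(J\). For \(x>0\), the difference
\(g(x)-g(-x)\) can therefore be positive only if both \(x\) and \(-x\) are in
\(J\). In that case \(d(x)+d(-x)\ge d(x)-d(-x)=2x\). Hence, for all real \(x\),
\[
x\bigl(g(x)-g(-x)\bigr)\le\frac u4\bigl(d(x)\one_J(x)+d(-x)\one_J(-x)\bigr).
\]
Since \(T\) is symmetric and \(u<2a\), we obtain
\(\E[Tg(T)]\le uD/4\le a^2D/u\). Together with \eqref{eq:summed}, this proves
\eqref{eq:window}.
\end{proof}

\section{Reduction to the Laplace transform}\label{sec:tilt}

\subsection{A monotone quotient}

For a positive even function \(h\), define
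\[
R_h(x)=\frac{\int_0^\infty\sinh(sx)h(s)\dd s}{\int_0^\infty\cosh(sx)h(s)\dd s}
\]
whenever the integrals converge. This is an odd function of \(x\), and the
right side of \eqref{eq:laplace} equals \((1-R_k(t-L))/2\).

\begin{lemma}\label{lem:quotient}
If \(h_2/h_1\) is nondecreasing on \((0,\infty)\), then
\(R_{h_1}(x)\le R_{h_2}(x)\) for every \(x\ge0\) at which both are defined.
For \(h(s)=e^{-\sigma^2s^2/2}\), one has \(R_h(x)=\Psi(x/\sigma)\).
\end{lemma}

\begin{proof}
The number \(R_h(x)\) is the mean of the nondecreasing function \(\tanh(sx)\)
under the density proportional to \(\cosh(sx)h(s)\) on \((0,\infty)\). By
Chebyshev's association inequality, a nondecreasing change of density cannot
lower this mean. The Gaussian formula follows by completing the square.
\end{proof}

\subsection{Exponential tilting}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
In the stated range, \(|t-L|<\sum_ia_i+L\), so the integrals in
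\eqref{eq:laplace} converge. Let \(\alpha=\PP(S\ge t)\) and
\(\lambda=\lambda_S(t)>0\), and set
\[
F(s)=\frac{\E[e^{sS}\one_{\{S\ge t\}}]}{M(s)} .
\]
Then \(F(-\infty)=0\), \(F(0)=\alpha\), and \(F(+\infty)=1\).

Under the tilted measure the signs are independent, and the \(i\)-th sign is
positive with probability \((1+\tanh(a_is))/2\). Put \(S_i=S-a_i\eps_i\). The
\(i\)-th sign is pivotal for \(\{S\ge t\}\) on the event
\(A_i=\{S_i-a_i<t\le S_i+a_i\}\). Differentiating with respect to each of these
probabilities gives the Margulis--Russo formula
\begin{align*}
F'(s)&=\sum_i\frac{a_i}{2\cosh^2(a_is)}\cdot
       \frac{\cosh(a_is)\,\E[e^{sS_i}\one_{A_i}]}{M(s)}\\
&=\frac{e^{st}}{M(s)}\,
  \mathcal E_S\left[\frac{2\chi_t}{e^{s(t-x)}+e^{-s(x'-t)}}\right].
\end{align*}
The functional \(\lambda^{-1}\mathcal E_S[\chi_t\,\cdot\,]\) is an expectation
over crossing edges. Under it, \(x'-t\ge0\), and \(p=(t-x)/2\) is positive with
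mean at most \(L\), by Proposition~\ref{prop:undershoot}.

For \(s\ge0\), the fraction on a crossing edge is at least
\(2/(e^{2sp}+1)=1-\tanh(sp)\). This is convex and nonincreasing in \(p\ge0\).
For \(s\le0\), the fraction is at most \(1-\tanh(sp)\), which is now concave and
nondecreasing in \(p\ge0\). Since \(1-\tanh(sL)=e^{-sL}/\cosh(sL)\), Jensen's
inequality gives
\[
F'(s)\ge\lambda e^{s(t-L)}k(s)\quad(s\ge0),\qquad
F'(s)\le\lambda e^{s(t-L)}k(s)\quad(s\le0).
\]
After integration,
\[
1-\alpha\ge\lambda\int_0^\infty e^{s(t-L)}k(s)\dd s,\qquad
\alpha\le\lambda\int_{-\infty}^0e^{s(t-L)}k(s)\dd s .
\]
Eliminating \(\lambda\) proves \eqref{eq:laplace}. If the vector is flat and
\(t\) is an atom, every crossing edge has \(x'=t\) and \(p=L\), so each step is
an equality.

Next,
\begin{equation}\label{eq:logk}
-(\log k)'(s)=\sum_ia_i\tanh(a_is)+L\tanh(Ls),
\end{equation}
which is at most \((1+L^2)s\) for \(s\ge0\). Put \(\sigma=\sqrt{1+L^2}\).
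Lemma~\ref{lem:quotient} gives \(R_k(t-L)\ge\Psi((t-L)/\sigma)\) for
\(L\le t\le\sum_ia_i\). This proves \eqref{eq:tail}, since the probability
vanishes for larger \(t\).

Finally, for \(t\ge L\),
\[
\varphi(t)\le e^{-L^2/2}\varphi(t-L)
\le\frac1\sigma\varphi\Bigl(\frac{t-L}\sigma\Bigr).
\]
Thus \(\Pb((t-L)/\sigma)-\Pb(t)\) is nonincreasing on \([L,\infty)\), and
\eqref{eq:positive} follows on that interval. For \(0<t<L\), it follows from
\(\PP(S\ge t)\le1/2\).
\end{proof}

\section{The two fourth-order comparisons}\label{sec:fourth}

\subsection{Flat sums of real dimension}

For \(N>-1\) and \(\kappa\ge0\), define
\[
B_N(\kappa)=\frac2\pi\int_0^{\pi/2}\cos^N\omega\,
\frac{\sin(\kappa\omega)}{\sin\omega}\dd\omega .
\]

\begin{proposition}[Flat comparison]\label{prop:flat}
Let \(\gamma\ge\sqrt q\) and \(r\ge0\), and put
\begin{equation}\label{eq:parameters}
N=\frac{1+L^2}{\gamma^2}-1,\qquad \kappa=\frac{r+L}\gamma .
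\end{equation}
If \(\kappa<N+1\), then \(\PP(|S|\le r)\le B_N(\kappa)\). Moreover,
\(B_N(\kappa)\to1\) as \(\kappa\uparrow N+1\).
\end{proposition}

\begin{proof}
The function
\[
\tau(y)=\frac{\tanh\sqrt y}{\sqrt y}=\sum_{j\ge0}\frac2{y+\pi^2(j+\frac12)^2}
\]
is convex and decreasing. Put \(\nu=N+1\). By \eqref{eq:logk}, Jensen's
inequality, and \(L^2\le q\le\gamma^2\), we have for \(s>0\)
\begin{align*}
-(\log k)'(s)&=s\sum_ia_i^2\tau(a_i^2s^2)+sL^2\tau(L^2s^2)\\
&\ge s(1+L^2)\tau(\gamma^2s^2)=\nu\gamma\tanh(\gamma s).
\end{align*}
Thus \(h/k\) is nondecreasing on \((0,\infty)\), where
\(h(s)=\cosh^{-\nu}(\gamma s)\). Letting \(s\to\infty\) also gives
\(\nu\gamma\le\sum_ia_i+L\), so \(\kappa<\nu\) implies \(r<\sum_ia_i\). Apply
\eqref{eq:laplace} at \(t=-r\), and then Lemma~\ref{lem:quotient}:
\begin{equation}\label{eq:beta}
\PP(|S|\le r)=2\PP(S\ge-r)-1\le R_k(r+L)\le
\frac{\int_0^\infty\sinh(\kappa y)\cosh^{-\nu}y\dd y}
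     {\int_0^\infty\cosh(\kappa y)\cosh^{-\nu}y\dd y}.
\end{equation}
As \(\kappa\uparrow\nu\), both integrals diverge while their difference stays
bounded, so the quotient tends to one.

It remains to identify the quotient. Let \(X_+\) and \(X_-\) be independent
standard gamma variables with shapes \((\nu+\kappa)/2\) and \((\nu-\kappa)/2\).
The density of \(\frac12\log(X_+/X_-)\) is proportional to
\(e^{\kappa y}\cosh^{-\nu}y\). The quotient in \eqref{eq:beta} is therefore
\(\E\sgn(X_+-X_-)\). At \(\xi=\tan\omega\), the characteristic function of
\(X_+-X_-\) is \(\phi(\xi)=e^{i\kappa\omega}\cos^\nu\omega\). Fourier inversion
gives
\[
\E\sgn(X_+-X_-)=\frac2\pi\int_0^\infty
\frac{\operatorname{Im}\phi(\xi)}\xi\dd\xi=B_N(\kappa).\qedhere
\]
\end{proof}

We use two estimates for \(B_N\). The first is accurate near the origin, and
the second is uniform. Both are proved in Appendix~\ref{app:scalar}.

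\begin{lemma}\label{lem:central}
Suppose that \(0<L\le1\), \(0\le r\le1\), \(r^2\le2L\), and \(r+L<3/2\).
Define \(N\) and \(\kappa\) by \eqref{eq:parameters} with
\(\gamma^2=\frac32L^2\). Then
\[
B_N(\kappa)\le2c_0\Bigl(r+L-\frac{r^3}6\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:uniform}
For \(N\ge2\) and \(\kappa\ge0\),
\[
B_N(\kappa)\le\Psi\Bigl(\frac\kappa{\sqrt{N-1/3}}\Bigr)+\frac1{2\pi N}.
\]
\end{lemma}

\begin{corollary}\label{cor:uniform}
Let \(\gamma\ge\sqrt q\), define \(N\) by \eqref{eq:parameters}, and put
\(z=\frac43\gamma^2-L^2\). Suppose that \(N\ge2\), \(z\le1/4\), \(r\ge0\), and
\begin{equation}\label{eq:criterion}
\eta:=0.279\,z+\frac1{2\pi N}\le0.313\,L\min\{r^2,1\}.
\end{equation}
Then \(\PP(|S|\le r)\le\Psi(r)+2c_0L\).
\end{corollary}

\begin{proof}
Note that \(z>0\) and \(\gamma^2(N-1/3)=1-z\). If \(\kappa<N+1\),
Proposition~\ref{prop:flat} and Lemma~\ref{lem:uniform} give
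\[
\PP(|S|\le r)\le\Psi\Bigl(\frac{r+L}{\sqrt{1-z}}\Bigr)+\frac1{2\pi N}.
\]
This also holds for \(\kappa\ge N+1\), because the limit in
Proposition~\ref{prop:flat} shows that the right side is then at least one.

Since \(y\varphi(y)\le\varphi(1)<0.242\), and \(-\log(1-z)\le1.151z\) on
\([0,1/4]\), we have for \(x\ge0\)
\[
\Psi\Bigl(\frac x{\sqrt{1-z}}\Bigr)-\Psi(x)
\le-\varphi(1)\log(1-z)\le0.279\,z .
\]
Hence
\[
\PP(|S|\le r)\le\Psi(r+L)+\eta\le\Psi(r)+2c_0Le^{-r^2/2}+\eta .
\]
By concavity,
\(2c_0(1-e^{-r^2/2})\ge2c_0(1-e^{-1/2})\min\{r^2,1\}\), and
\(2c_0(1-e^{-1/2})>0.313\). The conclusion follows from \eqref{eq:criterion}.
\end{proof}

\subsection{One spike and a Gaussian remainder}

The other model is the extremal law of \cite{GaoQian}. On the intervals that
concern us, it has no more mass than \(G\). A related comparison in the tails
was used by Bobkov, G\"otze, and Houdr\'e \cite{BGH}.

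\begin{lemma}\label{lem:spike}
Let \(\eps\) be a Rademacher sign independent of \(G\). For \(0\le a<1\) and
\(0\le r\le1\),
\[
\PP\bigl(a\eps+\sqrt{1-a^2}\,G\ge-r\bigr)\le\Phi(r).
\]
\end{lemma}

\begin{proof}
With \(\sigma=\sqrt{1-a^2}\), twice the probability is
\(\Phi((r+a)/\sigma)+\Phi((r-a)/\sigma)\). Its derivative in \(a\) is
\[
\frac1{\sigma^3}\varphi\Bigl(\frac{r+a}\sigma\Bigr)
\Bigl(1+ar-(1-ar)e^{2ar/\sigma^2}\Bigr).
\]
This is nonpositive, because
\[
\frac12\log\frac{1+ar}{1-ar}\le\frac{ar}{1-a^2r^2}\le\frac{ar}{\sigma^2}.
\]
At \(a=0\) the asserted inequality is an equality.
\end{proof}

\section{Proof of the sharp inequality}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Optimality follows from \eqref{eq:lower}. By the symmetry of \(S\), it is
enough to prove
\begin{equation}\label{eq:onesided}
\PP(S\ge t)\le\Pb(t)+c_0L\qquad(t\in\R).
\end{equation}
For \(t>0\), this follows from \eqref{eq:positive}. For \(t=-r\le0\), it is
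equivalent to
\begin{equation}\label{eq:interval}
\PP(|S|\le r)\le\Psi(r)+2c_0L .
\end{equation}
We argue by induction on \(n\). The induction hypothesis is used only in
Case~2, which cannot occur for \(n=1\). Recall that \(\beta=\max_ia_i\).

\medskip\noindent
\emph{Case 1: \(r\ge1\).}
If \(L\ge2/5\), the right side of \eqref{eq:interval} exceeds
\(0.682+0.319>1\). Assume \(L<2/5\), and put \(y=L^{1/3}<0.737\). By
\eqref{eq:qL}, we may take \(\gamma^2=y^4\) in Corollary~\ref{cor:uniform}.
Then
\[
N=\frac{1-y^4+y^6}{y^4}\ge\frac{23}{27yL}>2,\qquad
z=L\Bigl(\frac43y-y^3\Bigr)\le\frac{16}{27}L<\frac14 .
\]
Consequently \(\eta\le0.166L+0.138L<0.313L\), and \eqref{eq:interval} follows.

\medskip\noindent
\emph{Case 2: \(r<1\) and \(\beta\ge\frac32L\).}
Here \(\beta<1\). Write \(S=\beta\eps+\sigma S'\), where
\(\sigma=\sqrt{1-\beta^2}\) and \(S'\) is a normalized sum of \(n-1\) signs.
The cubes of the coefficients of \(S'\) sum to
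\(L'=(L-\beta^3)/\sigma^3\). Since
\[
L(1-\sigma^3)\le\tfrac32L\beta^2\le\beta^3,
\]
we have \(L'\le L\). Condition on \(\eps\), apply \eqref{eq:onesided} to \(S'\),
and use Lemma~\ref{lem:spike}:
\[
\PP(S\ge-r)\le\PP(\beta\eps+\sigma G\ge-r)+c_0L'\le\Phi(r)+c_0L .
\]

In the remaining cases \(\beta<\frac32L\). By \eqref{eq:qL}, this gives
\(q<\frac32L^2\), and we take \(\gamma^2=\frac32L^2\).

\medskip\noindent
\emph{Case 3: \(r<1\), \(\beta<\frac32L\), and \(r^2\ge2L\).}
Now \(L\le1/2\), so
\[
N=\frac{2-L^2}{3L^2}\ge\frac7{12L^2}>2,\qquad z=L^2\le\frac14 .
\]
Thus \(\eta\le0.279L^2+0.273L^2\le0.276Lr^2\), and
Corollary~\ref{cor:uniform} applies.

\medskip\noindent
\emph{Case 4: \(r<1\), \(\beta<\frac32L\), and \(r^2<2L\).}
Concavity gives \(\Psi(r)\ge r\Psi(1)\), so the right side of
\eqref{eq:interval} is at least \(0.68(r+L)\). We may therefore assume
\(r+L<3/2\). Since
\[
(N+1)\gamma=\frac{1+L^2}\gamma\ge2\sqrt{\frac23}>\frac32,
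\]
we have \(\kappa<N+1\). Proposition~\ref{prop:flat} and
Lemma~\ref{lem:central} give
\[
\PP(|S|\le r)\le2c_0\Bigl(r-\frac{r^3}6\Bigr)+2c_0L\le\Psi(r)+2c_0L .
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first assertion follows from \(L\le\sqrt q\le\beta\) and \(\E S^4=3-2q\).
For the second, condition on \(|X_1|,\ldots,|X_n|\) and apply
Theorem~\ref{thm:main} with \(a_i=|X_i|/V\). For flat Rademacher sums all three
bounds equal \(c_0L\), so \eqref{eq:lower} proves their optimality.
\end{proof}

\section{Concluding perspective}

The third and fourth powers of the coefficients have separate roles in the
proof. The number \(L\) bounds the displacement caused by the discreteness of
\(S\). The mass \(q\) controls the remaining smooth error through the Laplace
transform. If \(q\) is too large compared with \(L^2\), then some coefficient is
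large enough to be removed by induction.

Two questions are not settled here. The first is whether \(c_0\) is the
constant for all independent symmetric summands, normalized by their
deterministic standard deviation. Conditioning on absolute values gives only
the self-normalized statement of Corollary~\ref{cor:main}. The second is whether
\(c_0L\) in \eqref{eq:main} can be replaced by \(\Phi(L)-1/2\), as
\eqref{eq:positive} does for one of the two directions.

\appendix
\section{The scalar estimates}\label{app:scalar}

\subsection{Trigonometric inequalities}

Write \(\sinc y=(\sin y)/y\).

\begin{lemma}\label{lem:trig}
Let \(0<\omega<\pi/2\). If \(0\le\kappa\le1\), then
\begin{equation}\label{eq:trig1}
\frac{\sinc(\kappa\omega)}{\sinc\omega}\le(\cos\omega)^{-(1-\kappa^2)/3}.
\end{equation}
If \(\kappa\ge1\) and \(y=\sqrt{\kappa^2-1}\,\sin\omega\), then
\begin{equation}\label{eq:trig2}
\frac{\sinc(\kappa\omega)}{\sinc\omega}\le1-\frac{y^2}6+\frac{y^4}{120}.
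\end{equation}
\end{lemma}

\begin{proof}
Euler's product gives \(-\log\sinc\omega=\sum_{j\ge1}d_j\omega^{2j}\) with
\(d_j>0\). Since \(\cos\omega=\sinc(2\omega)/\sinc\omega\), we also have
\(-\log\cos\omega=\sum_{j\ge1}(4^j-1)d_j\omega^{2j}\). Now \eqref{eq:trig1}
follows from
\[
1-\kappa^{2j}\le j(1-\kappa^2)\le\frac{4^j-1}3(1-\kappa^2).
\]

For \eqref{eq:trig2}, suppose first that \(\kappa\omega\le\pi\). With
\(z_j=\omega^2/(\pi j)^2\), the left side is
\[
\prod_{j\ge1}\frac{1-\kappa^2z_j}{1-z_j}
\le\prod_{j\ge1}\bigl(1-(\kappa^2-1)z_j\bigr)
=\sinc\bigl(\sqrt{\kappa^2-1}\,\omega\bigr)\le\sinc y,
\]
and Taylor's inequality applies. If \(\pi<\kappa\omega\le2\pi\), the left side
is nonpositive, whereas the polynomial is always at least \(1/6\). If
\(\kappa\omega>2\pi\), then \(\kappa\sin\omega>4\). The left side is then below
\(1/4\), while \(y^2>15\) makes the polynomial at least \(3/8\).
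\end{proof}

We also need the Wallis-type bound
\begin{equation}\label{eq:wallis}
p_m:=\frac2\pi\int_0^{\pi/2}\cos^m\omega\dd\omega
\le\frac{2c_0}{\sqrt{m+1/2}}\qquad(m\ge0).
\end{equation}
Indeed, \(p_{m+2}=p_m(m+1)/(m+2)\) and
\((m+\frac52)(m+1)^2-(m+\frac12)(m+2)^2=\frac12\). Thus \((m+\frac12)p_m^2\)
increases when \(m\) is replaced by \(m+2\), and its limit at infinity is
\(2/\pi\).

\subsection{The estimate near the origin}

\begin{proof}[Proof of Lemma~\ref{lem:central}]
Put \(x=r+L=\kappa\gamma\). We have \(\gamma^2N=1-L^2/2\), \(N\ge1/3\), and
\(\kappa^2\ge2/3\).

Suppose first that \(\kappa\le1\). By \eqref{eq:trig1} and \eqref{eq:wallis},
\[
B_N(\kappa)\le\kappa\,p_{N-1/9}\le\frac{2c_0x}{\sqrt{1+L^2/12}}
\le2c_0x\Bigl(1-\frac{L^2}{30}\Bigr).
\]
The last step uses convexity in \(L^2\in[0,1]\). Here
\(r\le\gamma-L<L/4\), so \(r^3/6\le xL^2/30\), as required.

Now let \(\kappa>1\), so that \(r>0\). Under the probability density
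proportional to \(\cos^N\omega\) on \((0,\pi/2)\), the mean of \(\sin^2\omega\)
is \(1/(N+2)\), and that of \(\sin^4\omega\) is \(3/((N+2)(N+4))\). Set
\[
Y=\frac{\kappa^2-1}{N+2}=\frac{x^2-\frac32L^2}{1+\frac52L^2}
\in\Bigl(0,\frac94\Bigr).
\]
Then \eqref{eq:trig2} and \eqref{eq:wallis} give
\[
B_N(\kappa)\le\frac{2c_0x}{\sqrt{1+L^2/4}}
\Bigl(1-\frac Y6+\frac{Y^2}{40}\Bigr).
\]
We have \((1+L^2/4)^{-1/2}\le1-L^2/10\), and the last bracket exceeds \(0.7\).
It therefore suffices to prove
\begin{equation}\label{eq:Y}
f(Y)+0.42L^2\ge\frac{r^3}x,\qquad f(Y):=Y-\frac3{20}Y^2 .
\end{equation}
The function \(f\) is nonnegative and increasing on \([0,9/4]\).

Let \(\theta=L/r\). If \(\theta\ge12/11\), then
\[
\frac{r^3}x=\frac{L^2}{\theta^2(1+\theta)}<0.42L^2,
\]
and \eqref{eq:Y} holds. If \(\theta<12/11\), use \(L\le\theta\) to obtain
\[
Y\ge r^2\,\frac{1+2\theta-\theta^2/2}{1+5\theta^2/2}
\ge\frac{r^2}{1+\theta/2}.
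\]
The second inequality is equivalent to \(2\theta+\theta^2/4\le5/2\), which
holds in this range. Since \(r^2\le2L\le2\theta\),
\[
f(Y)\ge f\Bigl(\frac{r^2}{1+\theta/2}\Bigr)
\ge r^2\,\frac{1+\theta/5}{(1+\theta/2)^2}
\ge\frac{r^2}{1+\theta}=\frac{r^3}x .
\]
The last inequality needs only \(\theta\le4\). This proves \eqref{eq:Y}.
\end{proof}

\subsection{The uniform estimate}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Put \(A=N-1/3\). By \eqref{eq:trig1} with \(\kappa=0\), and by
\(\cos\omega\le e^{-\omega^2/2}\) on \((0,\pi/2)\), the function
\[
K(\omega)=\frac{e^{-A\omega^2/2}}\omega
-\frac{\cos^N\omega}{\sin\omega}\,\one_{\{\omega<\pi/2\}}
\]
is nonnegative on \((0,\infty)\). Fourier inversion for \(G\) gives
\[
B_N(\kappa)-\Psi\Bigl(\frac\kappa{\sqrt A}\Bigr)
=-\frac2\pi\int_0^\infty K(\omega)\sin(\kappa\omega)\dd\omega
\le\frac2\pi\int_0^\infty K(\omega)\dd\omega .
\]
Let \(\psi\) be the digamma function and \(\gamma_E\) Euler's constant. The
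substitutions \(u=A\omega^2/2\) and \(u=\sin^2\omega\) show that, as
\(\delta\downarrow0\),
\begin{align*}
\int_\delta^\infty\frac{e^{-A\omega^2/2}}\omega\dd\omega
&=-\log\delta-\frac12\Bigl(\gamma_E+\log\frac A2\Bigr)+o(1),\\
\int_\delta^{\pi/2}\frac{\cos^N\omega}{\sin\omega}\dd\omega
&=-\log\delta-\frac12\Bigl(\gamma_E+\psi\Bigl(\frac{N+1}2\Bigr)\Bigr)+o(1).
\end{align*}
Also, since \(u/\sinh u\ge1-u^2/6\), we have for \(y>0\)
\[
\psi\Bigl(y+\frac12\Bigr)-\log y
=\int_0^\infty e^{-ys}\Bigl(\frac1s-\frac1{2\sinh(s/2)}\Bigr)\dd s
\le\frac1{24y^2}.
\]
Consequently, for \(N\ge2\),
\[
2\int_0^\infty K(\omega)\dd\omega
=\psi\Bigl(\frac{N+1}2\Bigr)-\log\frac A2
\le\frac1{6N^2}+\frac1{3N-1}\le\frac1{2N}.\qedhere
\]
\end{proof}

\end{document}
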